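\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\def\mc{\mathcal}

\begin{document}
\title{\bf\Large On generic observability in networked estimation:\\
A short proof by counting parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear system whose state is estimated by agents that communicate once per time-step. The relevant object is the pair $(W\otimes A,D_C)$, where $A$ is the system matrix, $W$ holds the link weights, and $D_C$ collects the measurements available in each neighborhood. Doostmohammadian and Khan gave a design rule that makes this pair generically observable: each agent receives a link from all Type-$\alpha$ agents and has a path to a Type-$\beta$ agent of every parent component.

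We give a short, self-contained proof of this rule, with the nonzero entries of $A$, $C$ and $W$ as free parameters. It consists of the PBH test and two lemmas. \emph{Firstly}, a count of parameters shows that the nonzero entries of a generic eigenvector with nonzero eigenvalue propagate along edges. \emph{Secondly}, such eigenvectors of $W\otimes A$ factor. No graph-theoretic observability theorem is used, and the same argument yields a necessary and sufficient condition on the network.

The rule needs two qualifications. It does not always use the fewest links, although it is within one link of the minimum if every Type-$\alpha$ agent is indispensable for the structural rank and some parent component is measured by a single agent, not of Type-$\alpha$. If $W$ is constrained to be stochastic, the rule holds when some agent has a path to all the others, and it can fail otherwise.
\end{abstract}

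\section{Introduction}

In networked estimation, each agent measures a few states of a dynamical system and has to reconstruct the whole state with the help of its neighbors; see \cite{survey} for a recent survey. When the agents communicate only once per step of the dynamics, they have no time to reach a consensus, and the topology of their network matters. The design question is which links make the networked estimator observable for almost all values of the parameters.

Doostmohammadian and Khan address this question in the main theorem of \cite{DK12} (Theorem~5 there). Their argument applies Lin's structural theorem \cite{lin} to the digraph of the Kronecker product $W\otimes A$. It treats state fusion for full-rank systems, state fusion for rank-deficient systems, and output fusion in three separate theorems, which are then combined. Reference \cite{DK14} states an if-and-only-if version, developed from Lin's theorem together with contractions and the Dulmage--Mendelsohn decomposition. Reference \cite{DK19} studies Kronecker products by tracing irreducible blocks. Lin's theorem has itself received simplified proofs, e.g., \cite{linnemann}. It concerns matrices with independent entries, however, and the entries of $W\otimes A$ are dependent. This can change the answer, as we show in Section~\ref{ex}.

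A second line of work is spectral. Hao et al.\ \cite{hao} give eigenvector criteria for Kronecker product networks with given weights. Closest to our method, Park and Martins \cite{PM} choose $W$ so that the eigenvectors of $W\otimes A$ with nonzero eigenvalue factor. They also prove that the eigenvectors of a generic Laplacian of a strongly connected digraph have no zero entries, in an appendix that relies on structured systems theory.

In this paper, we derive the theorem of \cite{DK12} from one elementary count (Lemma~\ref{count}), applied once to the system and once to the network. The count replaces Lin's theorem, and we never form the digraph of $W\otimes A$. With free link weights, we obtain an exact criterion (Theorem~\ref{exact}), of which the design rule is a special case (Theorem~\ref{main}). The entire proof is in Sections~\ref{gen} and~\ref{mainsec}. The rule is described in \cite{DK12} as minimal, and the estimator there uses stochastic weights. Neither requirement can be added to the theorem without further hypotheses. We give a counterexample for each, and prove a corrected statement for each.

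Regarding the ingredients, Lemma~\ref{factor} is the factorization of \cite[Lemmas~5.4 and~5.5]{PM}, reproved here. Lemma~\ref{count} is essentially the part of Lin's theorem that concerns nonzero modes, phrased for eigenvectors. Modeling generic values by algebraically independent numbers is standard \cite{murota}. It is used in \cite{gilbert} to predict the sparsity of eigenvectors, and transcendence degrees are counted for zero patterns in \cite{shitov}. Our contribution is the direct proof of Lemma~\ref{count} and the short argument built on it.

The paper is organized as follows. Section~\ref{pre} fixes notation, Section~\ref{pf} states the problem, and Section~\ref{cl} recalls the types of agents. Section~\ref{rec} contains the proofs, Section~\ref{ex} gives examples, and Section~\ref{conc} concludes.

\section{Background and Preliminaries}\label{pre}

The system has state $x_k\in\mathbb{R}^n$ and is monitored by $N$ agents. Omitting noise, which has no effect on observability,
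\[
x_{k+1}=Ax_k,\qquad y^i_k=C_ix_k,\quad i=1,\ldots,N.
\]
We write $C$ for the stack of all the $C_i$, and $C_{\mc D}$ for the stack of those with $i\in\mc D$. By the PBH test \cite{hautus}, a pair $(F,H)$ is observable if and only if no complex eigenvector of $F$ lies in $\ker H$.

\subsection{Graph notations}

The digraph of a square matrix $M$ has an edge $k\to j$ whenever $m_{jk}\neq0$. Paths are directed and may have length zero. The \emph{system digraph}, whose vertices are the states and the scalar outputs, is the digraph of
\begin{equation}\label{sys}
\begin{bmatrix}A&0\\ C&0\end{bmatrix}.
\end{equation}
An agent \emph{measures} a state if there is an edge from that state to one of its outputs. A \emph{parent SCC} is a strongly connected component of the digraph of $A$, possibly a single state, with no edge to any other state. Every state has a path to some parent SCC.

\subsection{Structured systems}

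In a structured matrix, some entries are fixed at zero and the rest are \emph{free} real parameters. Its digraph has one edge for each free entry. Its $S$-rank is the largest rank attained over all values of these entries. A pair that depends polynomially on parameters is \emph{generically observable} if it is observable outside a proper algebraic set of parameter values. We use two standard facts.
\begin{enumerate}
\item[(F1)] One observable choice of the parameters implies generic observability. Indeed, some maximal minor of the observability matrix is then a nonzero polynomial.
\item[(F2)] Almost every choice of the parameters is algebraically independent over $\mathbb{Q}$, since there are only countably many rational polynomials. For such a choice, no nonzero polynomial minor vanishes, so the rank of a structured matrix equals its $S$-rank.
\end{enumerate}

\section{Problem formulation}\label{pf}

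Let $\mc D_i$ consist of agent $i$ and all agents that send a link to $i$. The weight matrix $W$ has a free entry $w_{ij}$ for each $j\in\mc D_i$, and zeros elsewhere. Its digraph is thus the communication network with all self-loops added; self-loops are not counted as links. The error of the estimator in \cite{DK12} evolves with the matrix $(I-KD_C)(W\otimes A)$, where $K$ is a gain and
\[
D_C=\mathrm{blockdiag}\Big[\sum_{l\in\mc D_1}C_l^TC_l,\ \ldots,\ \sum_{l\in\mc D_N}C_l^TC_l\Big].
\]
The problem is to find networks for which $(W\otimes A,D_C)$ is generically observable, the parameters being the free entries of $A$, $C$ and $W$. The design of $K$ is a separate problem, which we do not consider.

Split $z\in\mathbb{C}^{Nn}$ into blocks $z^1,\ldots,z^N\in\mathbb{C}^n$. Since $z^*D_Cz=\sum_j\sum_{l\in\mc D_j}\|C_lz^j\|^2$, we have
\begin{equation}\label{ker}
D_Cz=0\iff C_lz^j=0\ \text{ for all $j$ and all $l\in\mc D_j$.}
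\end{equation}

\section{Assumptions and agent classification}\label{cl}

As in \cite{DK12}, the network is static and $(A,C)$ is generically observable. Nothing is assumed about the rank of $A$ or about observability within a neighborhood.

Fix a family $\mc L$ of disjoint cycles and paths in the system digraph that covers the states, each path running from a state to an output. Such a family exists. Indeed, $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ has $S$-rank $n$ by the PBH test, and a nonzero term of an $n\times n$ minor assigns distinct successors to the states.
\begin{enumerate}
\item[(i)] An agent is of \emph{Type-$\alpha$} if a path of $\mc L$ ends at one of its outputs.
\item[(ii)] An agent is of \emph{Type-$\beta$} for a parent SCC if it measures a state of that SCC.
\end{enumerate}
Reference \cite{DK12} uses a particular $\mc L$, with maximal cycles, and defines Type-$\beta$ through its parent cycles. Each parent cycle spans a parent SCC, so our definitions include that setting.

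\section{Recovering observability}\label{rec}

\subsection{Results on genericity}\label{gen}

\begin{lem}\label{count}
Let the nonzero entries of a square matrix $M$ be algebraically independent over $\mathbb{Q}$, and let $Mv=\lambda v$ with $\lambda\neq0$. If $v_k\neq0$ and the digraph of $M$ has a path from $k$ to $j$, then $v_j\neq0$.
\end{lem}
\begin{IEEEproof}
It suffices to treat one edge $k\to j$. Suppose that $v_j=0$, and scale $v$ so that $v_k=1$. Let $M$ have $t$ nonzero entries and let $v$ have $s$. Consider the $s+1$ equations
\[
\sum_l m_{il}v_l=\lambda v_i,\qquad\text{where } v_i\neq0\ \text{ or }\ i=j.
\]
Each has a nonzero term on the left, because $\lambda v_i\neq0$ in the first case and $m_{jk}v_k\neq0$ in the second. So each can be solved for one nonzero entry in its own row of $M$. All $t$ entries therefore lie in the field generated over $\mathbb{Q}$ by the other $t-s-1$ entries, by $\lambda$, and by the $s-1$ nonzero coordinates of $v$ other than $v_k$. But a field with $t-1$ generators cannot contain $t$ algebraically independent numbers.
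\end{IEEEproof}

\begin{lem}\label{factor}
Fix the values of $A$. For almost every $W$, the matrix $W$ is invertible, and every eigenvector of $W\otimes A$ with nonzero eigenvalue has the form $u\otimes v$, where $u$ and $v$ are eigenvectors of $W$ and $A$ with nonzero eigenvalues.
\end{lem}
\begin{IEEEproof}
Let $R$ consist of $1$ and all ratios of nonzero eigenvalues of $A$. Let $\mu_1,\ldots,\mu_N$ be the eigenvalues of $W$, with multiplicity, and put
\[
\Delta=\prod_a\mu_a\ \prod_{a\neq b}\ \prod_{r\in R}(\mu_a-r\mu_b).
\]
Being symmetric in the $\mu_a$, this is a polynomial in the entries of $W$. It is nonzero at a suitable diagonal $W$, hence at almost every $W$.

If $\Delta\neq0$, then $W$ is invertible and has a basis of eigenvectors $u^1,\ldots,u^N$. Write an eigenvector of $W\otimes A$ with eigenvalue $\lambda\neq0$ as $\sum_a u^a\otimes v^a$. Then $Av^a=(\lambda/\mu_a)v^a$ for every $a$. Two nonzero vectors $v^a,v^b$ with $a\neq b$ would give $\mu_a/\mu_b\in R$. So the sum has only one nonzero term.
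\end{IEEEproof}

\subsection{Main result}\label{mainsec}

\begin{theorem}\label{exact}
The pair $(W\otimes A,D_C)$ is generically observable if and only if every agent $i$ satisfies the following:
\begin{enumerate}
\item[(a)] The matrix $\left[\begin{smallmatrix}A\\ C_{\mc D_i}\end{smallmatrix}\right]$ has $S$-rank $n$;
\item[(b)] For each parent SCC $\mc K$, there is a path from $i$ to an agent $j$ such that some $l\in\mc D_j$ measures a state of $\mc K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Sufficiency:} By (F2), choose $A$ and $C$ with algebraically independent free entries. Then choose $W$ as in Lemma~\ref{factor}, also with algebraically independent free entries. Suppose that $(W\otimes A)z=\lambda z$ and $D_Cz=0$ for some $z\neq0$. By (F1) and the PBH test, it is enough to reach a contradiction.

If $\lambda=0$, then $Az^i=0$ for every $i$, because $W$ is invertible. Also $C_{\mc D_i}z^i=0$ by \eqref{ker}. Now (a) gives $z^i=0$ for every $i$, a contradiction.

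If $\lambda\neq0$, then $z=u\otimes v$ as in Lemma~\ref{factor}, say with $Av=\nu v$. Pick $i$ and $k$ with $u_i\neq0$ and $v_k\neq0$. State $k$ has a path to a parent SCC $\mc K$; take $j$ and $l$ from (b). Lemma~\ref{count}, applied to $W$, gives $u_j\neq0$. Since $\mc K$ is strongly connected, state $k$ has a path to an output of agent $l$. So Lemma~\ref{count}, applied to the matrix \eqref{sys} and its eigenvector $(v,\nu^{-1}Cv)$, gives $C_lv\neq0$. Hence $C_lz^j=u_jC_lv\neq0$, contradicting \eqref{ker}.

\emph{Necessity:} Take any values of the parameters, and let $e_i$ denote a standard basis vector. If (a) fails at $i$, some $x\neq0$ satisfies $Ax=0$ and $C_{\mc D_i}x=0$. Then both $W\otimes A$ and $D_C$ annihilate $e_i\otimes x$. If (b) fails for $i$ and $\mc K$, consider the span of the vectors $e_j\otimes e_k$ with $j$ reachable from $i$ and $k\in\mc K$. It is nonzero, invariant under $W\otimes A$, and annihilated by $D_C$. In both cases the pair is unobservable.
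\end{IEEEproof}

\begin{theorem}[The design rule of {\cite[Theorem~5]{DK12}}]\label{main}
The pair $(W\otimes A,D_C)$ is generically observable if each agent has:
\begin{enumerate}
\item[1)] A direct link from every other agent of Type-$\alpha$;
\item[2)] For every parent SCC, a path to at least one Type-$\beta$ agent for that SCC.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By 1), the edges of $\mc L$ are $n$ free entries of $\left[\begin{smallmatrix}A\\ C_{\mc D_i}\end{smallmatrix}\right]$ in distinct rows and columns. This gives (a). Condition 2) is (b) with $l=j$.
\end{IEEEproof}

\begin{rem}
\begin{enumerate}
\item[(i)] The case $j=i$ of (b) is the alternative in \cite[Remark~3]{DK12}, where a direct link from a Type-$\beta$ agent replaces the path. In particular, 2) may be dropped for a parent SCC measured by a Type-$\alpha$ agent.
\item[(ii)] The proof produces an observable pair with the zero pattern of $(W\otimes A,D_C)$. So Theorem~\ref{main} also holds in the weaker sense in which all nonzero entries of these two matrices are treated as independent.
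\end{enumerate}
\end{rem}

\subsection{Number of links}

Theorem~\ref{exact} says exactly what each agent needs. Since 2) is stronger than (b), the rule need not minimize the number of links (Section~\ref{ex}). It loses at most one link when the relevant observations are indispensable.

\begin{prop}\label{links}
Let there be $N_\alpha$ agents of Type-$\alpha$, and suppose that deleting the outputs of any one of them lowers the $S$-rank of $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$. Suppose also that some parent SCC is measured by exactly one agent $b$, which is not of Type-$\alpha$. Then every network that makes $(W\otimes A,D_C)$ generically observable satisfies 1) and has at least
\[
B=N_\alpha(N-1)+(N-N_\alpha-1)
\]
links. Conditions 1) and 2) can be met with at most $B+1$ links.
\end{prop}
\begin{IEEEproof}
Condition (a) forces all $N_\alpha(N-1)$ links out of the Type-$\alpha$ agents. Let $i\neq b$ be any remaining agent. Either $i$ has an outgoing link, or the path in (b) has length zero and $b\to i$ is a link. This gives $N-N_\alpha-1$ further distinct links.

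For the upper bound, take the links required by 1), and arrange the other agents in a path. Link its last agent to a Type-$\alpha$ agent or, if there is none, to its first agent. The network is strongly connected and has at most $B+1$ links. Every parent SCC is measured, since otherwise its states would span an unobservable subspace of $(A,C)$. So 2) holds.
\end{IEEEproof}

\subsection{Stochastic weights}

\begin{prop}\label{stoch}
Suppose that some agent has a path to every agent. If (a) and (b) hold at every agent, then $(W\otimes A,D_C)$ is observable for almost all $A$, $C$ and almost all row-stochastic $W$ on the network.
\end{prop}
\begin{IEEEproof}
Take the off-diagonal weights as the parameters of $W$, with $w_{ii}=1-\sum_{l\neq i}w_{il}$. The stochastic matrices contain an open subset of this parameter space, and (F1) still applies. The sufficiency proof of Theorem~\ref{exact} needs two adjustments.

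First, $\Delta$ is still a nonzero polynomial. Keep only the links of a spanning tree directed away from the given agent. After reordering, $W$ is triangular, with one diagonal entry equal to $1$ and the others arbitrary, so we can make $\Delta\neq0$. We may therefore choose algebraically independent parameters with $\Delta\neq0$.

Second, the conclusion of Lemma~\ref{count} still holds for $Wu=\mu u$. If $\mu=1$, then $u$ is a multiple of the all-ones vector, because the eigenvalues are simple. If $\mu\neq1$, write row $i$ as
\[
\sum_{l\in\mc D_i\setminus\{i\}}w_{il}(u_l-u_i)=(\mu-1)u_i.
\]
Suppose that $k\to j$, $u_k=1$ and $u_j=0$. The left side has a nonzero term whenever $u_i\neq0$ or $i=j$. Each of these rows can thus be solved for one of its parameters, and the count in Lemma~\ref{count} gives the same contradiction.
\end{IEEEproof}

The hypothesis on the network holds if it is strongly connected. It also follows from 1) whenever $A$ is $S$-rank deficient, since $\mc L$ then contains a path and a Type-$\alpha$ agent exists.

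\section{Illustrative examples}\label{ex}

\emph{The example of \cite{DK12}.} This system has seven states, and agents $a,b,c$ measure states $3,5,7$. Agent $a$ is the only one of Type-$\alpha$. It is indispensable for the $S$-rank, because columns $3$ and $6$ of $A$ are both supported in row $4$. The only parent SCC is $\{4,5,6\}$, measured by $b$ alone. The links $a\to b$, $a\to c$, $c\to a$ proposed in \cite{DK12} satisfy 1) and 2). Here $B=3$, so this network has the fewest possible links.

\emph{The rule is not always minimal.} Let $A=\mathrm{diag}(a_1,a_2)$, with $\mc L$ the two self-loops. Agent $1$ measures the first state, agent $2$ the second, and agent $3$ nothing. The two links $1\to3$ and $2\to3$ satisfy (a) and (b), although agent $1$ neither reaches agent $2$ nor receives a link from it. Condition 2) requires an outgoing link at every agent, hence three links.

\emph{Stochastic weights can fail.} Keep the links $1\to3$ and $2\to3$. Let $A$ be a free scalar, with $\mc L$ its self-loop, and let only agent $3$ measure the state. Conditions 1) and 2) hold. A stochastic $W$ has $w_{11}=w_{22}=1$, however. Any nonzero $z=(z_1,z_2,0)^T$ with $w_{31}z_1+w_{32}z_2=0$ then satisfies $Wz=z$ and $D_Cz=0$. So no stochastic $W$ makes the pair observable.

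\emph{Dependent entries matter.} Let $A=\left[\begin{smallmatrix}\times&\times\\0&0\end{smallmatrix}\right]$. Agent $1$ measures the two states separately, agent $2$ measures nothing, and the only link is $2\to1$. Condition (a) fails at agent $2$, so the pair is never observable. Yet the zero pattern of $W\otimes A$ admits the matrix with ones in positions $(1,3)$ and $(3,4)$ and zeros elsewhere. This matrix is observable from the first two coordinates. A test on the zero pattern alone would therefore accept this network.

\section{Conclusion}\label{conc}

For generic parameters, the zero eigenvalue of $W\otimes A$ leads to a rank condition in each neighborhood, which the links from the Type-$\alpha$ agents satisfy. Every other eigenvalue has only eigenvectors of the form $u\otimes v$. The nonzero entries of $u$ spread along the network and those of $v$ along the system digraph, so a path to a Type-$\beta$ agent detects them. This proves the design rule of \cite{DK12} and gives the exact condition for free weights. We have not determined the exact condition for stochastic weights on networks in which no agent reaches all the others.

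\end{document}
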